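# A Pythagorean Proof of the Volume–Bias Identity in Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume-based data valuation scores a dataset by the square root of its Gram determinant, so it needs no validation set. Xu, Wu, Foo, and Low (NeurIPS 2021) support this score with an identity relating the volumes of two datasets to the biases of their pseudo-inverses, which they prove using Sylvester's formula for matrix functions. We derive the identity from one application of the Pythagorean theorem. The argument also shows that one of its three terms is zero, and it covers the one-dimensional case that previously had its own proof. The printed identity can fail when a Gram matrix has a repeated eigenvalue. We prove it verbatim when the eigenvalues are simple and, with a corrected scalar factor, for all full-rank data. The same method gives a short proof of the companion result on mean squared error and extends it to every dimension.

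## 1 Introduction

A buyer of data wants to know which of two datasets will train the better model, often before any validation set has been agreed on. Xu et al. [6] propose comparing the *volumes* of the datasets. They justify this through ordinary least squares, by asking how far the pseudo-inverse computed from one dataset lies from that computed from the pooled data. This distance is called the *bias*.

Their central result is an identity linking volume and bias in arbitrary dimension [6, Proposition 2], which we take as their main theorem. Its proof applies Sylvester's formula to the inverse Gram matrix and extracts a determinant from each Frobenius covariant. The resulting identity contains an inner product, which they argue is small using a further lemma on the growth of volume. Dimension one is handled by a separate computation. Their replication robustness guarantee is an independent geometric-series bound, and we do not revisit it.

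We start from a different observation: both pseudo-inverses are left inverses of the pooled data matrix. Their difference is therefore orthogonal to the pooled pseudo-inverse, and the bias is a leg of a right triangle. This is the classical mechanism behind the Gauss–Markov theorem (Sec. 5). Our contributions in applying it here are:

- A proof of the volume–bias identity that uses no matrix function theory, includes dimension one, and shows that the inner product vanishes (Sec. 3.1);
- A proof by the same method of the result on mean squared error, in every dimension (Sec. 3.2);
- An exact description of when the printed identity holds, with an example showing that repeated eigenvalues require a correction (Sec. 4).

## 2 Problem Setting and Notations

We keep the notation of [6]. Two providers hold matrices $\mathbf X_S$ and $\mathbf X_{S'}$, each with $d$ columns and of rank $d$. Stacking them gives $\mathbf X\in\mathbb R^{n\times d}$. Let $\mathbf P_S\in\mathbb R^{n\times d}$ be $\mathbf X$ with the rows outside $S$ set to zero. The Gram matrices, volumes, and pseudo-inverses are

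$$
\begin{aligned}
\mathbf G&:=\mathbf X^\top\mathbf X, & V&:=\sqrt{\det\mathbf G}, & \mathbf X^+&:=\mathbf G^{-1}\mathbf X^\top,\\
\mathbf G_S&:=\mathbf X_S^\top\mathbf X_S, & V_S&:=\sqrt{\det\mathbf G_S}, & \mathbf P_S^+&:=\mathbf G_S^{-1}\mathbf P_S^\top .
\end{aligned}
$$

We use the Frobenius inner product $\langle\mathbf B,\mathbf C\rangle:=\operatorname{tr}(\mathbf B\mathbf C^\top)$ and its norm, and set $\mathrm{bias}_S:=\|\mathbf P_S^+-\mathbf X^+\|$. The adjugates of the Gram matrices are $\mathbf A:=V^2\mathbf G^{-1}$ and $\mathbf A_S:=V_S^2\mathbf G_S^{-1}$. Every definition for $S$ also applies to $S'$.

To state the identity of [6], let $\lambda_1,\dots,\lambda_k>0$ be the distinct eigenvalues of $\mathbf G$, let $\Lambda$ be their product, and write $[k]:=\{1,\dots,k\}$. Define

$$
\mathbf Q:=\sum_{l=1}^k\frac{1}{\lambda_l\sigma_l}\prod_{j\ne l}(\mathbf G-\lambda_j\mathbf I),\qquad
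\sigma_l:=\sum_{g=1}^k(-1)^{g+1}\lambda_l^{k-g}\sum_{\substack{\mathcal H\subseteq[k]\setminus\{l\}\\|\mathcal H|=g-1}}\ \prod_{h\in[k]\setminus\mathcal H}\lambda_h^{-1}. \tag{1}
$$

Define $\mathbf Q_S$ and $\Lambda_S$ from $\mathbf G_S$ in the same way. The *volume–bias identity* [6, Proposition 2] reads

$$
\mathrm{bias}_S^2-\mathrm{bias}_{S'}^2=\frac{\|\mathbf Q_S\mathbf X_S^\top\|^2}{V_S^4}-\frac{\|\mathbf Q_{S'}\mathbf X_{S'}^\top\|^2}{V_{S'}^4}+2\left\langle\frac{\mathbf Q\mathbf X^\top}{V^2},\ \frac{\mathbf Q_{S'}\mathbf P_{S'}^\top}{V_{S'}^2}-\frac{\mathbf Q_S\mathbf P_S^\top}{V_S^2}\right\rangle. \tag{2}
$$

## 3 Orthogonality Links Volume to Learning Performance

We treat the two performance measures of [6] in turn. Complete proofs are in Appendix A, and they use no result from [6].

### 3.1 Orthogonality Determines the Bias

**Theorem 1 (Volume vs. Bias in Every Dimension).** *For all full-rank $\mathbf X_S,\mathbf X_{S'}$:*

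*(a)* $\mathrm{bias}_S^2=\|\mathbf P_S^+\|^2-\|\mathbf X^+\|^2=\operatorname{tr}\mathbf G_S^{-1}-\operatorname{tr}\mathbf G^{-1}$.

*(b) Identity (2) holds with the adjugates $\mathbf A,\mathbf A_S,\mathbf A_{S'}$ in place of $\mathbf Q,\mathbf Q_S,\mathbf Q_{S'}$, and its inner product is then zero.*

*(c) $\mathbf Q=(\Lambda/V^2)\mathbf A$, and likewise for $S$ and $S'$. If none of the three Gram matrices has a repeated eigenvalue, these scalar factors equal $1$ and (2) holds as printed.*

The proof (Appendix A.1) rests on the equation $(\mathbf P_S^+-\mathbf X^+)\mathbf X=\mathbf 0$. Parts (a) and (b) involve no eigenvalues. Part (c) only translates the notation (1), and is checked by applying $\mathbf Q$ to an eigenvector.

Part (a) holds for any full-rank set of rows of $\mathbf X$. Setting $d=1$ therefore gives [6, Proposition 1], together with its extension to any number of providers.

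**Corollary 1 (Volume vs. Bias for One Feature).** *If $d=1$, every non-zero row submatrix $\mathbf X_S$ of $\mathbf X$ satisfies $\mathrm{bias}_S^2=V_S^{-2}-V^{-2}$. Hence, for any two such submatrices, $V_S\ge V_{S'}\iff\mathrm{bias}_S\le\mathrm{bias}_{S'}$.*

### 3.2 Orthogonality Determines the MSE

Let the labels $\mathbf y\in\mathbb R^n$ be split into $\mathbf y_S$ and $\mathbf y_{S'}$. The least squares fit on $S$ is $\mathbf w_S:=\mathbf G_S^{-1}\mathbf X_S^\top\mathbf y_S$. Following [6], we call $L(\mathbf w):=\|\mathbf y-\mathbf X\mathbf w\|^2$ the *mean squared error* (MSE).

**Proposition 1 (Gram Matrix vs. MSE).** *For full-rank $\mathbf X_S,\mathbf X_{S'}$ and $\boldsymbol\Delta:=\mathbf w_S-\mathbf w_{S'}$,*

$$
L(\mathbf w_S)-L(\mathbf w_{S'})=\boldsymbol\Delta^\top(\mathbf G_{S'}-\mathbf G_S)\boldsymbol\Delta. \tag{3}
$$

*Consequently, $L(\mathbf w_S)\le L(\mathbf w_{S'})$ for all $\mathbf y$ if and only if $\mathbf G_S-\mathbf G_{S'}$ is positive semidefinite.*

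The proof is in Appendix A.2. For $d=1$, the right side of (3) is $\Delta^2(V_{S'}^2-V_S^2)$, which recovers [6, Proposition 3]: $V_S\ge V_{S'}$ implies $L(\mathbf w_S)\le L(\mathbf w_{S'})$, and the converse holds whenever $\mathbf w_S\ne\mathbf w_{S'}$. This last condition is omitted in [6] but is needed, since $\mathbf y=\mathbf 0$ gives equal losses for any volumes.

## 4 Examples and Discussion

**Repeated eigenvalues require the correction.** Take $d=2$, $\mathbf X_S=2\mathbf I$, and $\mathbf X_{S'}=\mathbf I$. Each Gram matrix has $k=1$, so (1) gives $\mathbf Q=\mathbf Q_S=\mathbf Q_{S'}=\mathbf I$. The left side of (2) is $\frac1{10}-\frac85=-\frac32$, while the right side is $\frac1{32}-2+\frac3{25}=-\frac{1479}{800}$. The discrepancy arises because the proof in [6] equates $\det\mathbf G$ with the product of the *distinct* eigenvalues.

Theorem 1 decides every instance of the printed identity. Put $r:=\Lambda/V^2$ and $t:=\operatorname{tr}\mathbf G^{-1}$, and similarly for $S$ and $S'$. By part (c), $\mathbf Q\mathbf X^\top/V^2=r\mathbf X^+$ and $\mathbf Q_S\mathbf P_S^\top/V_S^2=r_S\mathbf P_S^+$. By (4) in Appendix A.1, $\langle\mathbf X^+,\mathbf P_S^+\rangle=\langle\mathbf X^+,\mathbf P_{S'}^+\rangle=t$. So (2) holds as printed exactly when

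$$
t_S-t_{S'}=r_S^2t_S-r_{S'}^2t_{S'}+2rt\,(r_{S'}-r_S).
$$

**No estimate of the inner product is needed.** To pass from (2) to a ranking of similar datasets, Xu et al. argue that the inner product is negligible when $V\gg\max(V_S,V_{S'})$ [6, Sec. 3.1 and Lemma 3]. Theorem 1(b) removes this step. Whatever the value of $V$,

$$
\mathrm{bias}_S\le\mathrm{bias}_{S'}\iff\frac{V_S^2}{V_{S'}^2}\ge\frac{\|\mathbf A_S\mathbf X_S^\top\|}{\|\mathbf A_{S'}\mathbf X_{S'}^\top\|}.
$$

The threshold on the right cannot be replaced by a constant. For $\mathbf X_S=\operatorname{diag}(u,\frac12)$ and $\mathbf X_{S'}=\operatorname{diag}(1,2)$ with $u>0$, the ratio $V_S/V_{S'}=u/4$ can be arbitrarily large. Yet Theorem 1(a) gives $\mathrm{bias}_S^2-\mathrm{bias}_{S'}^2=u^{-2}+\frac{11}{4}>0$.

## 5 Related Work

The setting, identity (2), and the one-dimensional formulas for bias and MSE are due to Xu et al. [6]. Theirs is the only earlier proof of (2) that we know of.

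The orthogonality we use is classical. Comparing an arbitrary left inverse of $\mathbf X$ with $\mathbf X^+$ is the standard proof of the Gauss–Markov theorem; see, e.g., Freedman [3]. In statistical terms, Theorem 1(a) is an instance of the principle, familiar from Hausman [4], that the covariance of the difference between an estimator and an efficient one is the difference of their covariances. Proposition 1 uses the usual orthogonality of least squares residuals.

Dereziński and Warmuth [2] study the same zero-padded pseudo-inverse under volume sampling. Their covariance formula gives Theorem 1(a) in expectation over $S$. Avron and Boutsidis [1] study the selection of a submatrix minimizing $\operatorname{tr}\mathbf G_S^{-1}$, the A-optimality criterion of experimental design. By Theorem 1(a), this is the same as minimizing the bias.

In the proof of Theorem 1(c), the scalar expansion (5) also appears in [6, Eq. (8)]. Evaluating on eigenvectors is the standard way to verify a Lagrange interpolation formula for a diagonalizable matrix; see [5, Ch. 1] for background.

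## 6 Conclusion and Future Work

The relations between volume and learning performance in [6] follow from two right triangles, one formed by left inverses and one by residuals. This shortens the proofs, removes a term from the volume–bias identity, and handles repeated eigenvalues. Since the bias ranks datasets exactly by $\operatorname{tr}\mathbf G_S^{-1}$, which also needs no validation set, it would be worth studying replication robust valuations built on this quantity.

# A Proofs and Derivations

## A.1 Orthogonality Determines the Bias

***Proof of Theorem 1.*** (a) Since $\mathbf P_S^\top\mathbf X=\mathbf G_S$, we have $\mathbf P_S^+\mathbf X=\mathbf I=\mathbf X^+\mathbf X$. Therefore

$$
\langle\mathbf P_S^+-\mathbf X^+,\ \mathbf X^+\rangle=\operatorname{tr}\big((\mathbf P_S^+-\mathbf X^+)\mathbf X\mathbf G^{-1}\big)=0. \tag{4}
$$

The Pythagorean theorem gives $\mathrm{bias}_S^2=\|\mathbf P_S^+\|^2-\|\mathbf X^+\|^2$. The trace form follows from $\mathbf P_S^+(\mathbf P_S^+)^\top=\mathbf G_S^{-1}$ and $\mathbf X^+(\mathbf X^+)^\top=\mathbf G^{-1}$.

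(b) By definition, $\mathbf A\mathbf X^\top/V^2=\mathbf X^+$ and $\mathbf A_S\mathbf P_S^\top/V_S^2=\mathbf P_S^+$. Zero padding preserves norms, so with adjugates the right side of (2) is

$$
\|\mathbf P_S^+\|^2-\|\mathbf P_{S'}^+\|^2+2\langle\mathbf X^+,\ \mathbf P_{S'}^+-\mathbf P_S^+\rangle .
$$

The inner product is zero by (4) for $S$ and $S'$. What remains equals $\mathrm{bias}_S^2-\mathrm{bias}_{S'}^2$ by (a).

(c) Multiplying $\sigma_l$ by $\Lambda$ turns each product $\prod_{h\in[k]\setminus\mathcal H}\lambda_h^{-1}$ in (1) into $\prod_{h\in\mathcal H}\lambda_h$. As $g=|\mathcal H|+1$, the distributive law gives

$$
\Lambda\sigma_l=\sum_{\mathcal H\subseteq[k]\setminus\{l\}}\lambda_l^{k-1-|\mathcal H|}\prod_{h\in\mathcal H}(-\lambda_h)=\prod_{j\ne l}(\lambda_l-\lambda_j)\ne0. \tag{5}
$$

Suppose $\mathbf G\mathbf v=\lambda_l\mathbf v$. Every summand of $\mathbf Q$ except the $l$-th contains the factor $\mathbf G-\lambda_l\mathbf I$ and so sends $\mathbf v$ to zero. By (5),

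$$
\mathbf Q\mathbf v=\frac{\Lambda\sigma_l}{\lambda_l\sigma_l}\,\mathbf v=\Lambda\mathbf G^{-1}\mathbf v .
$$

The eigenvectors of the symmetric matrix $\mathbf G$ span $\mathbb R^d$, so $\mathbf Q=\Lambda\mathbf G^{-1}=(\Lambda/V^2)\mathbf A$. If no eigenvalue is repeated, then $\Lambda=\det\mathbf G=V^2$. The same argument applies to $\mathbf G_S$ and $\mathbf G_{S'}$, and the last claim follows from (b). $\square$

***Proof of Corollary 1.*** The proof of Theorem 1(a) assumes nothing about the rows outside $S$. For $d=1$, substitute $\mathbf G_S=V_S^2$ and $\mathbf G=V^2$. $\square$

## A.2 Orthogonality Determines the MSE

***Proof of Proposition 1.*** The residual $\mathbf e_S:=\mathbf y_S-\mathbf X_S\mathbf w_S$ satisfies $\mathbf X_S^\top\mathbf e_S=\mathbf 0$, and likewise for $S'$. By the Pythagorean theorem,

$$
L(\mathbf w_S)=\|\mathbf e_S\|^2+\|\mathbf e_{S'}-\mathbf X_{S'}\boldsymbol\Delta\|^2=\|\mathbf e_S\|^2+\|\mathbf e_{S'}\|^2+\boldsymbol\Delta^\top\mathbf G_{S'}\boldsymbol\Delta .
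$$

Exchanging $S$ with $S'$ and subtracting gives (3). Every $\mathbf v\in\mathbb R^d$ occurs as $\boldsymbol\Delta$, by taking $\mathbf y_S=\mathbf X_S\mathbf v$ and $\mathbf y_{S'}=\mathbf 0$. Hence (3) is non-positive for all $\mathbf y$ exactly when $\mathbf G_S-\mathbf G_{S'}$ is positive semidefinite. $\square$
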